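# The range of inter-regional correlation estimators with data-driven voxel weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional connectivity is usually computed from one representative time series per brain region. The plain regional average gives correlations that are biased by region size and intra-correlation, so it is tempting to select or weight voxels using the data. We study the set of all correlation matrices that such a choice can produce. The data are Gaussian and independent in time. Their covariance is arbitrary inside each region and constant between any two regions. The number of regions is fixed, and the scan length $T$ tends to infinity.

To the weights allowed in region $j$ we attach a number of degrees of freedom $\kappa_j$, and we put $\delta_j=\lim\min(1,\kappa_j/T)$. For uncorrelated regions and any convex cones of weights, we prove that the attainable matrices converge to an explicit convex set that depends only on the $\delta_j$. This set contains every correlation matrix if and only if $\sum_j(1-\delta_j)\le1$.

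For correlated regions, we bound the selection error uniformly over all admissible weights. For linear spaces of weights with $0<\delta_j<1$, we find the exact limiting set, and the exact threshold below which a true network has the same set as pure noise. Finally, we find the limiting set of the ordinary correlation of averages when the only freedom is to discard voxels from a thin border. For white noise on cubic regions of side $L$, this freedom already yields every connectome when $T/L$ stays below an explicit constant.

## 1. Introduction

In functional magnetic resonance imaging (fMRI), a connectome is built by dividing the brain into regions, reducing each region to one time series, and correlating these series. Achard et al. (2023) introduced a spatial model for this procedure and computed the limits of nine estimators. They showed that the usual correlation of averages (CA) depends on region size, intra-correlation and noise. They also assessed estimators on a dead rat, for which a valid method should find no connectivity. Later work groups voxels by clustering (Lbath et al., 2024) or fits a parametric mixed model (Liu et al., 2022).

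The limits of Achard et al. concern voxel weights that do not depend on the observed series. In practice, weights are also fitted to the scan, for example by multiset canonical correlation (Kettenring, 1971; Deleus and Van Hulle, 2011). Even the decision to keep or drop a voxel is a choice of weight. Several fields have studied what such choices do to correlations.

*Region borders* are the subject of the modifiable areal unit problem in geography. Openshaw and Taylor (1979) obtained almost any correlation between two variables by regrouping the same counties. In neuroimaging, Kriegeskorte et al. (2009) showed that selecting and analysing voxels on the same data creates effects from noise. These findings rest on experiments and simulations.

*Unrestricted weights* are well understood for two groups of variables. The null limit of the largest canonical correlation follows from Wachter (1980) and Johnstone (2008). Bao et al. (2019) found the signal strength needed to exceed it. For several subspaces, extreme eigenvalues can be studied by free probability (Lehner, 1999; Collins and Male, 2014). These methods rely on linearity and do not cover constraints such as nonnegativity.

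*Constrained weights* lead to random convex cones. The kinematic formulas of Amelunxen et al. (2014) and McCoy and Tropp (2013) decide when randomly rotated cones share a ray. In our setting, this settles whether one particular connectome is attainable, namely the matrix of ones.

In this paper we describe the whole set of attainable connectomes. We first do so for any fixed number of uncorrelated Gaussian regions, with arbitrary intra-correlation and arbitrary convex cones of weights. To our knowledge this set was not previously known. We then turn to correlated regions and to border voxels. All proofs are in the appendices.

## 2. Materials and Methods

### 2.1. Definition of the spatial model

Let $\mathcal R_1,\dots,\mathcal R_J$ be disjoint regions with $N_1,\dots,N_J$ voxels, where $J\ge2$. Voxel $i$ carries a series $\mathbf Y_i=(Y_i(1),\dots,Y_i(T))$. We make two assumptions.

**(H1)** The images $Y(1),\dots,Y(T)$ are independent copies of a centered Gaussian vector. Its covariance matrix $\Sigma_j$ on $\mathcal R_j$ is positive definite.

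**(H2)** For $j\ne k$, the covariance $\mathrm{Cov}(Y_i(t),Y_{i'}(t))$ has the same value $\phi_{jk}$ for all $i\in\mathcal R_j$ and $i'\in\mathcal R_k$.

The Gaussian version of the model of Achard et al. (2023) satisfies both. There $Y_i=X_i+\varepsilon_i+e$ is the sum of a signal, a local noise and a global noise, and $\phi_{jk}=\sigma_j\sigma_kr_{jk}+\sigma_e^2$. We need neither stationarity nor isotropy.

The regions are called *uncorrelated* if every $\phi_{jk}$ is zero. This describes a dead brain without global noise.

All limits are taken as $T\to\infty$ with $J$ fixed. The regions, their covariances and the admissible weights may depend on $T$.

### 2.2. Weighted inter-correlation: notation

For each region we fix a closed cone $\mathcal A_j\ne\{0\}$ of weight vectors in $\mathbb R^{\mathcal R_j}$. Using cones loses nothing, since correlations are unchanged by positive scaling. A weight $a_j\in\mathcal A_j$ gives the representative $\sum_i a_{j,i}\mathbf Y_i$.

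For $a=(a_1,\dots,a_J)$, let $\widehat R(a)$ and $R(a)$ be the sample and population correlation matrices of the representatives. We only consider weights for which no representative vanishes. Sample correlations are taken to be cosines in $\mathbb R^T$; subtracting temporal means only replaces $T$ by $T-1$. The *range* is
$$
\widehat{\mathcal G}_T=\{\widehat R(a):a_j\in\mathcal A_j\text{ for all }j\}.
$$
Every rule that chooses admissible weights from the data returns an element of this set.

The *degrees of freedom* of $\mathcal A_j$ are
$$
\kappa_j=\mathrm E\sup_{a\in\mathcal A_j\setminus\{0\}}\frac{\langle a,Y_{\mathcal R_j}(1)\rangle_+^2}{a^\top\Sigma_ja}. \tag{1}
$$
This is the expected square of the largest positive $z$-score that the weights can extract from one image. If $\mathcal A_j$ is convex, $\kappa_j$ is the statistical dimension of $\Sigma_j^{1/2}\mathcal A_j$ in the sense of Amelunxen et al. (2014). In Theorems 1 to 3 we assume that
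$$
\min(1,\kappa_j/T)\to\delta_j\in[0,1].
$$
We write $\delta=(\delta_1,\dots,\delta_J)$ and $c_j=\sqrt{1-\delta_j}$. Convergence of sets means that their Hausdorff distance tends to zero in probability.

### 2.3. The limiting set and its properties

Let $R^0$ be a correlation matrix. We define $\mathcal G(R^0,\delta)$ as the set of Gram matrices of unit vectors $x_1,\dots,x_J$ for which there are unit vectors $u_1,\dots,u_J$ with Gram matrix $R^0$ and
$$
\langle x_j,u_j\rangle\ge\sqrt{1-\delta_j}\qquad\text{whenever }\delta_j<1. \tag{2}
$$
The vectors lie in a common Euclidean space of any dimension. Thus region $j$ may turn through the angle $\arcsin\sqrt{\delta_j}$, and it is free when $\delta_j=1$. We write $\|\cdot\|_*$ for the sum of singular values.

**Proposition 1.** *Let $\mathcal J=\{j:\delta_j<1\}$.*

*(i) The set $\mathcal G(R^0,\delta)$ is compact and convex. A correlation matrix $R$ belongs to it if and only if*
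$$
\|R^{1/2}\,\mathrm{diag}(d)\,(R^0)^{1/2}\|_*\ge\sum_jd_jc_j
$$
*for every nonnegative vector $d$ supported in $\mathcal J$.*

*(ii) It contains every correlation matrix if and only if $z^\top R^0z\ge(\sum_jc_j|z_j|)^2$ for every real vector $z$ supported in $\mathcal J$. For $R^0=I$, this condition is $\sum_j(1-\delta_j)\le1$.*

### 2.4. Summary of weight families

The following values come directly from (1).

| Admissible weights | Convex | $\kappa_j$ |
|---|---|---|
| One fixed weight, as in CA | yes | $1/2$ |
| Average over one of $B\ge2$ fixed neighbourhoods | no | $O(\log B)$ |
| All nonnegative weights, when $\Sigma_j$ is diagonal | yes | $N_j/2$ |
| A linear space of spatial filters of dimension $q$ | yes | $q$ |
| All weights | yes | $N_j$ |

## 3. Results

### 3.1. Uncorrelated regions

**Theorem 1.** *Assume (H1), that the regions are uncorrelated, and that the cones $\mathcal A_j$ are convex. Then*
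$$
\widehat{\mathcal G}_T\longrightarrow\mathcal G(I,\delta).
$$
*In particular, the range becomes dense in the set of all correlation matrices if and only if*
$$
\sum_{j=1}^J(1-\delta_j)\le1. \tag{3}
$$

The size of a region, its intra-correlation and the form of the constraints therefore matter only through $\delta_j$. For example, take regions of $N$ uncorrelated voxels with nonnegative weights. Then (3) holds exactly when $\lim N/T\ge2(1-1/J)$.

For two regions with $\delta_1+\delta_2\le1$, the largest attainable correlation tends to
$$
\sqrt{\delta_1(1-\delta_2)}+\sqrt{\delta_2(1-\delta_1)}.
$$
This is Wachter's value, which is thus valid for all convex cones. More generally, for every continuous criterion $F$,
$$
\sup_aF(\widehat R(a))\to\max_{R\in\mathcal G(I,\delta)}F(R)\quad\text{in probability}.
$$
For linear $F$, the right-hand side is a semidefinite program.

Convexity cannot simply be dropped. Take two regions of $T$ white-noise voxels, with weights $\pm1$. Then $\delta_j=2/\pi$, so (3) holds. However, a union bound over the $4^T$ choices gives $1-\widehat r^{\,2}\ge1/16-o_P(1)$ for all of them.

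### 3.2. Correlated regions: a uniform error bound

**Theorem 2.** *Assume (H1) and (H2). For arbitrary closed cones $\mathcal A_j$,*
$$
\sup_a\ \mathrm{dist}\big(\widehat R(a),\,\mathcal G(R(a),\delta)\big)\to0\quad\text{in probability}.
$$
*In particular, if $\delta_j,\delta_k<1$, then uniformly in $a$,*
$$
\big|\arccos\widehat R(a)_{jk}-\arccos R(a)_{jk}\big|\le\arcsin\sqrt{\delta_j}+\arcsin\sqrt{\delta_k}+o_P(1). \tag{4}
$$

By Theorem 1, the set in this bound is exact for uncorrelated regions and convex cones.

### 3.3. Correlated regions: linear spatial filters

Suppose that each $\mathcal A_j$ is a linear space containing a vector with nonzero sum. Among its weights of sum one, take the one whose representative has least variance. Assume that the population correlation matrix of these $J$ representatives converges to $R^*=(r^*_{jk})$.

Define $\mathcal H(R^*,\delta)$ as the set of matrices of cosines between nonzero vectors
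$$
v_j=\beta_j\xi_j+w_j,\qquad \beta_j\in\mathbb R,\qquad\langle w_j,e_j\rangle\ge c_j\|w_j\|. \tag{5}
$$
Here the $\xi_j$ have Gram matrix $R^*$, and the $e_j$ are orthonormal and orthogonal to all the $\xi_k$. Taking $\beta=0$ shows that this set contains $\mathcal G(I,\delta)$.

**Theorem 3.** *In this setting, assume (H1), (H2) and $0<\delta_j<1$ for all $j$.*

*(i) The range $\widehat{\mathcal G}_T$ converges to $\mathcal H(R^*,\delta)$.*

*(ii) Put $\gamma_j=(1-\delta_j)/\delta_j$. Let $\Lambda$ be the largest eigenvalue of the matrix with zero diagonal and off-diagonal entries $\sqrt{\gamma_j\gamma_k}\,(r^*_{jk})^2$. Then*
$$
\mathcal H(R^*,\delta)=\mathcal G(I,\delta)\quad\text{if and only if}\quad\Lambda\le1.
$$

For $J=2$, this is the threshold of Bao et al. (2019). If all regions have the same $\delta$ and all pairs have the same correlation $r$, then $\Lambda=(J-1)r^2(1-\delta)/\delta$.

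### 3.4. Correlation of averages with uncertain borders

We now return to unweighted averages. Split each region into a nonempty core and a border $B_j$. The analyst keeps the core and any subset of $B_j$, and computes CA.

Let $s_j^2$ be the variance of the sum of $Y_i(1)$ over the core. Let $b_j^2$ be the largest variance of such a sum over a subset of $B_j$. We call the border *thin* if $b_j/s_j\to0$. In that case, no choice made before seeing the data affects the limit of CA.

**Theorem 4.** *Assume (H1) and that all borders are thin. Suppose that the population correlation matrix of the core averages tends to $R^0$, and that*
$$
\frac{\sum_{i\in B_j}\sqrt{\mathrm{Var}\,Y_i(1)}}{s_j\sqrt{2\pi T}}\to\theta_j\in[0,\infty],\qquad\theta_j\ne1.
$$
*Then the set of attainable CA matrices converges to $\mathcal G(R^0,\delta)$, with $\delta_j=\min(1,\theta_j^2)$.*

As an example, take white noise on $J$ cubes of side $L$, and let $B_j$ be the outermost layer of voxels. Every retained border voxel touches the core, and only a fraction $O(1/L)$ of each region is in question. Here $\#B_j\sim6L^2$, so $\theta_j^2=\lim18L/(\pi T)$. By Proposition 1, every connectome is attainable in the limit exactly when
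$$
\lim\frac TL\le\frac{18}{\pi}\cdot\frac J{J-1}. \tag{6}
$$
The value $\theta_j=1$ causes no exception here, since a small fraction of the border can be moved into the core.

## 4. Discussion

### 4.1. Selection is a separate source of error

The biases computed by Achard et al. (2023) separate $R(a)$ from the true inter-correlation. Theorem 2 controls a second error, which separates $\widehat R(a)$ from $R(a)$. It vanishes uniformly when every $\kappa_j$ is $o(T)$. For convex cones and uncorrelated regions, Theorem 1 shows that this condition is also necessary.

Larger regions do not remove this error: the critical scan length in (6) grows with $L$. As a rough indication of scale, $18L/\pi$ is about 69 for $L=12$, and Liu et al. (2022) analyse 69 wavelet coefficients per scan.

### 4.2. Graph structure and reproducibility

Let $\delta_0=\min_j\delta_j>0$, and let $R$ be any correlation matrix. Take vectors $y_j$ with Gram matrix $R$, and orthonormal vectors $e_j$ orthogonal to them. The vectors $\sqrt{1-\delta_0}\,e_j+\sqrt{\delta_0}\,y_j$ show that
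$$
(1-\delta_0)I+\delta_0R\in\mathcal G(I,\delta).
$$
In the setting of Theorem 1, any prescribed graph can therefore be obtained from noise by keeping the strongest edges, even when (3) fails. The same graph can be obtained from two independent scans. Reproducibility alone does not validate a method that refits its weights on each scan.

### 4.3. Distinguishing live from dead brains

In the setting of Theorem 3, suppose that $\Lambda\le1$. Then the optimized value of every continuous criterion has the same limit as it has for uncorrelated regions. By contrast, a fixed weight estimates its own population correlation consistently. Optimizing over weights can thus hide a network that plain averages detect.

### 4.4. Limitations

The results assume Gaussian data, independence in time and fixed $J$. They are first-order limits, and we report no finite-sample experiments. They describe what a choice of weights can produce; a particular algorithm may reach only part of the range. For correlated regions and general convex cones, we prove only the outer bound of Theorem 2.

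## Appendix A. Properties of the limiting set

**Proof of Proposition 1.** (i) A correlation matrix $R$ lies in $\mathcal G(R^0,\delta)$ exactly when there is a matrix $M$ with
$$
\begin{pmatrix}R&M\\M^\top&R^0\end{pmatrix}\succeq0,\qquad M_{jj}\ge c_j\quad(j\in\mathcal J).
$$
This gives compactness and convexity. The block matrix is positive semidefinite exactly when $M=R^{1/2}A(R^0)^{1/2}$ for a contraction $A$. By separation of convex sets, the diagonal constraints can be met if and only if
$$
\max_A\sum_jd_jM_{jj}\ge\sum_jd_jc_j
$$
for every $d\ge0$ supported in $\mathcal J$. The maximum is the stated norm. This norm also equals $\|\sum_jd_jx_ju_j^\top\|_*$ for any families $x$ and $u$ with Gram matrices $R$ and $R^0$.

(ii) For necessity, apply (i) with $d_j=|z_j|$ and $R=ss^\top$, where $s_j=\pm1$ and $z_j=s_jd_j$.

For sufficiency, note that the condition makes $(u_j)_{j\in\mathcal J}$ linearly independent. Take a singular value decomposition
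$$
\sum_{j\in\mathcal J}d_jx_ju_j^\top=\sum_l\lambda_lp_lq_l^\top,\qquad q_l=\sum_{j\in\mathcal J}z_{lj}u_j.
$$
The condition gives $\sum_jc_j|z_{lj}|\le\|q_l\|=1$. Linear independence gives $d_jx_j=\sum_l\lambda_lz_{lj}p_l$, so $d_j\le\sum_l\lambda_l|z_{lj}|$. Hence $\sum_jc_jd_j\le\sum_l\lambda_l$, which is the criterion in (i). The case $R^0=I$ follows from the Cauchy–Schwarz inequality. ∎

**Lemma A.1.** *Let $x_j,u_j$ be unit vectors. Suppose that the Gram matrix of $u$ is within $\epsilon$ of $R^0$, and that the angle between $x_j$ and $u_j$ is at most $\arcsin\sqrt{\delta_j}+\epsilon$ for $j\in\mathcal J$. Then the distance from the Gram matrix of $x$ to $\mathcal G(R^0,\delta)$ tends to zero with $\epsilon$, uniformly in $R^0$ and in the vectors.*

*Proof.* Write the matrix with columns $u_j$ as $QS^{1/2}$, where $S$ is their Gram matrix and $Q$ is an isometry. The columns $u_j'$ of $Q(R^0)^{1/2}$ have Gram matrix $R^0$. They are uniformly close to the $u_j$, by uniform continuity of the matrix square root. Moving each $x_j$ slightly along a great circle towards $u_j'$ gives (2). ∎

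In particular, $\mathcal G(R^0,\delta)$ depends continuously on $R^0$.

## Appendix B. The uniform error bound

We use the following case of Theorem 1.1 of Gordon (1985). Let $(U_{pq})$ and $(V_{pq})$ be finite centered Gaussian arrays. Suppose that their covariances, including variances, agree within each row. Suppose also that the covariances of $U$ between different rows are at least those of $V$. Then, for any numbers $\lambda_{pq}$,
$$
\mathrm P\Big(\min_p\max_q(U_{pq}-\lambda_{pq})\ge0\Big)\ge\mathrm P\Big(\min_p\max_q(V_{pq}-\lambda_{pq})\ge0\Big).
$$
The next lemma applies, one region at a time, the comparison of Gordon (1988) in the form used by Thrampoulidis et al. (2015).

**Lemma B.1.** *Let $E$ be a $\sigma$-compact subset of a Euclidean space, and let $x_j:E\to\mathbb R^{n_j}$ and $y_j:E\to\mathbb R^m$ be continuous. Let $G_j\in\mathbb R^{m\times n_j}$, $g_j\in\mathbb R^m$ and $h_j\in\mathbb R^{n_j}$ have independent standard Gaussian entries. For any $J\ge1$,*
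$$
\begin{aligned}
&\mathrm P\big(\text{some point of }E\text{ has }G_jx_j=y_j\text{ for all }j\le J\big)\\
&\quad\le2^J\,\mathrm P\big(\text{some point of }E\text{ has }\big\|y_j-\|x_j\|g_j\big\|\le\langle h_j,x_j\rangle\text{ for all }j\le J\big).
\end{aligned}
$$

*Proof.* By monotone convergence we may take $E$ compact. First let $J=1$. Index rows by points of $E$ and columns by unit vectors $q\in\mathbb R^m$. With an independent standard Gaussian variable $g_0$, set
$$
U=\langle q,Gx\rangle+g_0\|x\|,\qquad V=\|x\|\langle q,g\rangle-\langle h,x\rangle.
$$
The covariance of $U$ minus that of $V$ is
$$
(\|x\|\|x'\|-\langle x,x'\rangle)(1-\langle q,q'\rangle).
$$
This is nonnegative, and it vanishes within a row. Apply Gordon's inequality on finite nets, with $\lambda=\langle q,y\rangle+\epsilon$. Refining the nets and then letting $\epsilon\downarrow0$ gives
$$
\mathrm P\Big(\min_E\big(\|Gx-y\|+g_0\|x\|\big)\le0\Big)\le\mathrm P\Big(\min_E\big(\big\|y-\|x\|g\big\|-\langle h,x\rangle\big)\le0\Big).
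$$
The event on the left occurs if $Gx=y$ somewhere on $E$ and $g_0\le0$. This proves the case $J=1$.

For general $J$, replace the constraints one at a time. Conditionally on the variables of the other indices, their constraints define a compact subset of $E$, to which the case $J=1$ applies. ∎

**Proof of Theorem 2.** Put $Z_j=\Sigma_j^{-1/2}Y_{\mathcal R_j}$ and $C_j=\Sigma_j^{1/2}\mathcal A_j$. Let $\nu_j$ be the unit vector in the direction of $\Sigma_j^{-1/2}\mathbf 1$, and let $\xi_j=\langle\nu_j,Z_j\rangle$.

By (H2), $\mathrm{Cov}(Z_j,Z_k)$ is a multiple of $\nu_j\nu_k^\top$ for $j\ne k$. The components of the $Z_j$ orthogonal to the $\nu_j$ are therefore independent of one another and of $(\xi_1,\dots,\xi_J)$.

Normalize $a_j$ so that $\Sigma_j^{1/2}a_j=\beta_j\nu_j+x_j$ is a unit vector, with $x_j\perp\nu_j$. Its representative is
$$
\mathbf v_j=\beta_j\boldsymbol\xi_j+G_jx_j,
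$$
where the $G_j:\nu_j^\perp\to\mathbb R^T$ are independent standard Gaussian maps, independent of the series $\boldsymbol\xi_k$.

Fix $\epsilon>0$ and condition on the $\boldsymbol\xi_k$. Let $E$ consist of all normalized weights $a$ and all nonzero vectors $\mathbf v_1,\dots,\mathbf v_J$ whose matrix of cosines is at distance at least $\epsilon$ from $\mathcal G(R(a),\delta)$. This set is $\sigma$-compact. Apply Lemma B.1 with $y_j=\mathbf v_j-\beta_j\boldsymbol\xi_j$. It remains to show that, with probability tending to one, no point of $E$ satisfies
$$
\|\mathbf v_j-\mathbf v_j^0\|\le\langle h_j,x_j\rangle\quad\text{for all }j,\qquad\text{where }\mathbf v_j^0=\beta_j\boldsymbol\xi_j+\|x_j\|g_j. \tag{7}
$$

By the law of large numbers, the Gram matrix of the $\mathbf v_j^0/\sqrt T$ is $R(a)+o_P(1)$, uniformly in $a$. Extend $h_j\in\nu_j^\perp$ to a standard Gaussian vector $\tilde h_j$ of $\mathbb R^{N_j}$. Then
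$$
\langle h_j,x_j\rangle\le\sup_{z\in C_j,\,\|z\|=1}\langle\tilde h_j,z\rangle_++|\langle\tilde h_j,\nu_j\rangle|=\sqrt{\kappa_j}+O_P(1).
$$
Indeed, the supremum has second moment $\kappa_j$, and its variance is at most one because it is 1-Lipschitz in $\tilde h_j$.

If $\delta_j<1$, (7) therefore bounds the angle between $\mathbf v_j$ and $\mathbf v_j^0$ by $\arcsin\sqrt{\delta_j}+o_P(1)$. By Lemma A.1, with probability tending to one, no such point lies in $E$. Finally, (4) follows from the triangle inequality for angles. ∎

## Appendix C. The range for uncorrelated regions

We must show that every point of $\mathcal G(I,\delta)$ is approximately attained. We use an iteration of the orthogonal message-passing type (Ma and Ping, 2017; Rangan et al., 2019). It is analysed by revealing random matrices one direction at a time, as in Bolthausen (2014) and Lu (2021). Montanari and Richard (2016) matched a Gaussian comparison with an iteration in a similar way, for nonnegative principal components.

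For a closed convex cone $K\subset\mathbb R^T$, let $\Pi_K$ be the projection onto $K$. Put $d(K)=\mathrm E\|\Pi_K\zeta\|^2$, with $\zeta$ uniform on the unit sphere. We use the standard facts
$$
\langle\Pi_Kz,\,z-\Pi_Kz\rangle=0,\qquad\|\Pi_Kz-\Pi_Kz'\|^2\le\langle\Pi_Kz-\Pi_Kz',\,z-z'\rangle. \tag{8}
$$

### C.1. An orthogonality lemma

Let $K_j$, $j\in\mathcal I$, be deterministic closed convex cones with $d_j=d(K_j)\to\delta_j\in(0,1)$. Let the $O_j$ be independent uniform orthogonal matrices. Set
$$
f_j(z)=\frac{\Pi_{K_j}z-d_jz}{\sqrt{d_j(1-d_j)}}.
$$
These maps vanish at zero and have bounded Lipschitz constants. Fix numbers $\mu_{jk}$, and vectors $\eta_1,\dots,\eta_J$ of bounded norm that are independent of $(O_j)_{j\in\mathcal I}$. Starting from $u_j^0=0$, define for $j\in\mathcal I$
$$
\zeta_j^n=\eta_j+\sum_{k\in\mathcal I\setminus\{j\}}\mu_{jk}u_k^{n-1},\qquad u_j^n=O_jf_j(O_j^\top\zeta_j^n). \tag{9}
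$$
For fixed $n$, all these vectors have bounded norm.

**Lemma C.1.** *For fixed $n$ and $l$, we have $\langle u_j^n,u_k^l\rangle=o_P(1)$ for $j\ne k$, and $\langle u_j^n,\eta_k\rangle=o_P(1)$ for all $k$. Consequently $\langle u_j^n,\zeta_j^l\rangle=o_P(1)$.*

*Proof.* Let $g^1,\dots,g^n$ be independent $N(0,I/T)$ vectors. We first show that, for fixed $M$ and $l\le n$,
$$
\sup_{\|\alpha\|\le M}\Big|\Big\langle f_j\Big(\sum_{s\le n}\alpha_sg^s\Big),g^l\Big\rangle\Big|=o_P(1). \tag{10}
$$
Let $z=\sum_s\alpha_sg^s$ with $\alpha\ne0$. Then $\mathrm E(g^l\mid z)=\alpha_lz/\|\alpha\|^2$. By (8),
$$
\mathrm E\langle\Pi_{K_j}z,z\rangle=\mathrm E\|\Pi_{K_j}z\|^2=d_j\,\mathrm E\|z\|^2.
$$
The inner product in (10) therefore has mean zero. Its variance is $O(1/T)$ by the Gaussian Poincaré inequality. It is Lipschitz in $\alpha$ with constant $O_P(1)$, so a finite net gives (10).

Now condition on the $\eta_k$ and evaluate (9) in order. For each $j$ we build an orthonormal family $q_j^1,p_j^1,q_j^2,p_j^2,\dots$, together with the vectors $\tilde q_j^n=O_j^\top q_j^n$ and $\tilde p_j^n=O_j^\top p_j^n$. The evaluation of $u_j^n$ has two steps.

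1. Extend the family by a unit vector $q_j^n$ so that its span contains $\zeta_j^n$, and reveal $\tilde q_j^n$. This determines $f_j(O_j^\top\zeta_j^n)$.
2. Extend the tilded family by a unit vector $\tilde p_j^n$ so that its span contains $f_j(O_j^\top\zeta_j^n)$, and reveal $p_j^n$. This determines $u_j^n$.

If the span already contains the required vector, we use any measurable extension.

Each direction is chosen from what has already been revealed. By induction, the $O_j$ remain conditionally independent and uniform subject to the revealed relations. Each newly revealed vector is thus uniform on the unit sphere of a known subspace of bounded codimension. It can be generated by projecting a fresh Gaussian vector onto that subspace and normalizing. We may therefore assume that
$$
\tilde q_j^n=g_j^n+o_P(1),\qquad p_j^n=h_j^n+o_P(1)
$$
in norm, where all the $g_j^n$ and $h_j^n$ are independent $N(0,I/T)$ vectors. In particular, the $p_j^n$ are asymptotically orthogonal to one another and to the $\eta_k$.

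It remains to prove that $u_j^n$ is within $o_P(1)$ of the span of $p_j^1,\dots,p_j^n$. This is trivial for $n=0$. Suppose that it holds at step $n-1$ for all indices. The sum defining $\zeta_j^n$ omits $k=j$, so $\langle\zeta_j^n,p_j^s\rangle=o_P(1)$ for $s<n$. Hence
$$
O_j^\top\zeta_j^n=\sum_{s\le n}\alpha_sg_j^s+o_P(1),\qquad\alpha_s=\langle\zeta_j^n,q_j^s\rangle.
$$
The coefficients are random but bounded, so (10) gives
$$
\langle u_j^n,q_j^s\rangle=\langle f_j(O_j^\top\zeta_j^n),\tilde q_j^s\rangle=o_P(1)\qquad(s\le n).
$$
Since $u_j^n$ lies in the span of $q_j^1,p_j^1,\dots,q_j^n,p_j^n$, the induction is complete. ∎

### C.2. Randomly rotated cones

**Proposition C.2.** *Let $K_1,\dots,K_J\ne\{0\}$ be deterministic closed convex cones in $\mathbb R^T$ with $\liminf d(K_j)\ge\delta_j$. Let the $O_j$ be independent uniform orthogonal matrices. Fix $R\in\mathcal G(I,\delta)$ and $\epsilon>0$. With probability tending to one, there are unit vectors in $O_1K_1,\dots,O_JK_J$ whose Gram matrix is within $\epsilon$ of $R$.*

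*Proof.* The set $\mathcal G(I,\delta)$ increases with $\delta$. By passing to subsequences, we may assume that $d_j=d(K_j)\to\delta_j$. Let $\mathcal I=\{j:0<\delta_j<1\}$.

*Preparing the target.* Realize $R$ by unit vectors $x_j$ that satisfy (2) with orthonormal vectors $e_j$. Rotating each $e_j$, $j\in\mathcal I$, towards a new orthogonal direction, we may assume that $\langle x_j,e_j\rangle=c_j$. For $j\in\mathcal I$ we can then write
$$
x_j=c_je_j+\sqrt{\delta_j}\Big(y_j+\sum_{k\in\mathcal I\setminus\{j\}}\mu_{jk}e_k\Big),\qquad\|y_j\|^2+\sum_k\mu_{jk}^2=1,
$$
with $y_j$ orthogonal to $(e_k)_{k\in\mathcal I}$. After an arbitrarily small change of $R$, all these $y_j$ are nonzero. So there is $\rho\in(0,1)$ with $\sum_k\mu_{jk}^2\le\rho$ for all $j\in\mathcal I$.

For $j\notin\mathcal I$, write $x_j=y_j+\sum_{k\in\mathcal I}\mu_{jk}e_k$, again with $y_j$ orthogonal to $(e_k)_{k\in\mathcal I}$. If $\delta_j=0$, then $x_j=y_j=e_j$.

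For each $j$ with $\delta_j=0$, fix a unit vector of $K_j$ and rotate it by $O_j$. The resulting vectors are asymptotically orthonormal. We can thus embed the span of all the $y_j$ isometrically in $\mathbb R^T$ so that, when $\delta_j=0$, the image of $y_j$ is within $o_P(1)$ of $O_jK_j$. The embedding uses only the $O_j$ with $\delta_j=0$. Let $\eta_j$ be the image of $y_j$, and run (9).

*Convergence of the iteration.* For $j\in\mathcal I$,
$$
\Pi_{O_jK_j}\zeta_j^n=d_j\zeta_j^n+\sqrt{d_j(1-d_j)}\,u_j^n. \tag{11}
$$
Substitute (11) into (8). The cross terms are $o_P(1)$ by Lemma C.1, so
$$
\|u_j^n\|^2=\|\zeta_j^n\|^2+o_P(1),\qquad\|u_j^{n+1}-u_j^n\|^2\le\|\zeta_j^{n+1}-\zeta_j^n\|^2+o_P(1).
$$
Using Lemma C.1 again to expand the right-hand sides, we get
$$
1-\|u_j^n\|^2=\sum_k\mu_{jk}^2\big(1-\|u_k^{n-1}\|^2\big)+o_P(1),
$$
$$
\|u_j^{n+1}-u_j^n\|^2\le\sum_k\mu_{jk}^2\|u_k^n-u_k^{n-1}\|^2+o_P(1).
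$$
Since $u_j^0=0$ and $\|u_j^1\|^2\le1+o_P(1)$, it follows that
$$
\big|1-\|u_j^n\|^2\big|\le\rho^n+o_P(1),\qquad\|u_j^n-u_j^{n-1}\|^2\le\rho^{n-1}+o_P(1). \tag{12}
$$

*Conclusion.* Form $\hat x_j$ from the expansion of $x_j$ by replacing $y_j$ with $\eta_j$, and $e_k$ with $u_k^n$ for $k\in\mathcal I$. By Lemma C.1 and (12), the Gram matrix of the $\hat x_j$ is $R+O(\rho^n)+o_P(1)$. Each $\hat x_j$ is also close to $O_jK_j$:

- If $j\in\mathcal I$, then (11) and (12) put $\hat x_j$ within $O(\rho^{n/2})+o_P(1)$ of $d_j^{-1/2}\Pi_{O_jK_j}\zeta_j^n$.
- If $\delta_j=0$, then $\hat x_j=\eta_j$ is within $o_P(1)$ of the cone by construction.
- If $\delta_j=1$, then $\hat x_j$ is independent of $O_j$. Its conditional mean squared distance to $O_jK_j$ is $(1-d_j)\|\hat x_j\|^2$, which tends to zero.

Choose $n$ large, project each $\hat x_j$ onto its cone, and normalize. ∎

### C.3. Proof of Theorem 1

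Here $R(a)=I$ for every $a$, so Theorem 2 gives one half of the Hausdorff convergence.

For the other half, the representatives of region $j$ form the set $G_jC_j$. Here $C_j=\Sigma_j^{1/2}\mathcal A_j$, and the $G_j$ are independent standard Gaussian $T\times N_j$ matrices. Let $K_j$ be the closure of $G_jC_j$. We claim that $d(K_j)\ge\delta_j-o_P(1)$.

Drop the index $j$. Fix a unit vector $\zeta\in\mathbb R^T$ and a number $0\le\delta'<\delta$. Suppose that $\|\Pi_K\zeta\|^2\le\delta'$. Let $q$ be the unit vector in the direction of $\zeta-\Pi_K\zeta$. Then $\langle q,\zeta\rangle\ge\sqrt{1-\delta'}$, and $G^\top q$ lies in the polar cone $C^\circ$.

By Lemma B.1 applied to $G^\top$, the probability that such a $q$ exists is at most
$$
2\,\mathrm P\Big(\mathrm{dist}(g,C^\circ)\le\sqrt{\delta'}\,\|h\|+|\langle h,\zeta\rangle|\Big),
$$
where $g\in\mathbb R^N$ and $h\in\mathbb R^T$ are standard Gaussian. Since $\mathrm{dist}(g,C^\circ)=\|\Pi_Cg\|=\sqrt\kappa+O_P(1)$, this probability tends to zero. Rotation invariance and Jensen's inequality now give
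$$
\mathrm E(\delta-d(K))_+\le\mathrm E(\delta-\|\Pi_K\zeta\|^2)_+\to0,
$$
which proves the claim.

Choose $\epsilon_T\to0$ such that $d(K_j)\ge\delta_j-\epsilon_T$ for all $j$ with probability tending to one. Proposition C.2 holds along every sequence of deterministic cones satisfying these inequalities, so its failure probability tends to zero uniformly over them.

For independent uniform $O_j$, the family $(O_jG_j)$ has the same law as $(G_j)$. Conditioning on the $G_j$ shows that $\mathrm{dist}(R,\widehat{\mathcal G}_T)\to0$ in probability for each $R\in\mathcal G(I,\delta)$. A finite net of this compact set gives the Hausdorff convergence. Proposition 1(ii) gives (3). ∎

## Appendix D. The range for linear spatial filters

### D.1. Proof of Theorem 3(i)

Let $\xi_j$ be the standardized representative of least variance. Every element of $\mathcal A_j$ is a multiple of the corresponding weight plus a weight of sum zero. The representative of a zero-sum weight is uncorrelated with $\xi_j$, by minimality. It is uncorrelated with all other regions, by (H2).

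The representatives are therefore exactly the series
$$
\beta_j\boldsymbol\xi_j+G_jz_j,\qquad\beta_j\in\mathbb R,\quad z_j\in\mathbb R^{\kappa_j-1},
$$
with independent standard Gaussian matrices $G_j$ that are independent of the $\boldsymbol\xi_k$.

Write the $\boldsymbol\xi_j$ as linear combinations of $J$ independent white series, using the square root of their correlation matrix. Apply Theorem 1 to $2J$ uncorrelated regions. The first $J$ each consist of one white series and have $\delta=0$. The others are the $G_j$, with unrestricted weights.

In the limit, the normalized white series are orthonormal vectors, orthogonal to orthonormal vectors $e_1,\dots,e_J$. The normalized $G_jz_j$ range over all unit vectors $x_j$ with $\langle x_j,e_j\rangle\ge c_j$. This gives (5) with $w_j=\tau_jx_j$ and $\tau_j\ge0$.

We may normalize so that $\beta_j^2+\tau_j^2=1$. Then $\|v_j\|\ge\max(c_j\tau_j,|\beta_j|-\tau_j)$ is bounded away from zero. Passing from Gram matrices to cosines is thus uniformly continuous near the limiting set, which proves (i). ∎

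### D.2. A quadratic inequality

**Lemma D.1.** *Let $\Gamma$ be a positive definite correlation matrix, and let $0<m_j\le c_j^2$. Let $S$ be the Gram matrix of vectors of the form (5), and put $y_j=m_j\beta_j$. Then*
$$
\mathrm{tr}(\Gamma^{-1}S)-\sum_jm_jS_{jj}\ \ge\ \sum_j\Big(\frac1{m_j}-1\Big)y_j^2-\sum_{j\ne k}\Gamma_{jk}r^*_{jk}y_jy_k. \tag{13}
$$
*Put $\tau_j=\langle w_j,e_j\rangle$. Equality holds if $\tau_j^2=m_j\|w_j\|^2$ and $v_j=\sum_k\Gamma_{jk}(y_k\xi_k+\tau_ke_k)$ for all $j$.*

*Proof.* For any vectors $z_j$, completing the square gives
$$
\mathrm{tr}(\Gamma^{-1}S)\ge2\sum_j\langle v_j,z_j\rangle-\sum_{j,k}\Gamma_{jk}\langle z_j,z_k\rangle,
$$
with equality when $v_j=\sum_k\Gamma_{jk}z_k$. Take $z_j=y_j\xi_j+\tau_je_j$. The right-hand side becomes
$$
\sum_j\tau_j^2+2\sum_jy_j\langle v_j,\xi_j\rangle-\sum_{j,k}\Gamma_{jk}r^*_{jk}y_jy_k.
$$
To conclude, use
$$
\tau_j^2\ge m_j\|w_j\|^2=m_jS_{jj}-2y_j\langle v_j,\xi_j\rangle+y_j^2/m_j.\qquad∎
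$$

We also need a perturbation. If $S$ arises from (5), possibly with some $v_j=0$, then so does $S+\epsilon^2I$. To see this, take new orthonormal directions $e_j'$. Replace $w_j$ by $w_j+\epsilon e_j'$, and $e_j$ by the unit vector along $\tau_je_j+\epsilon e_j'$.

### D.3. Proof of Theorem 3(ii)

*The case $\Lambda\le1$.* Suppose that $R\in\mathcal H(R^*,\delta)\setminus\mathcal G(I,\delta)$. Since $\mathcal G(I,\delta)$ is closed, the perturbation allows us to assume that $R$ is positive definite. By Proposition 1(i), with $D=\mathrm{diag}(d)$,
$$
\lambda=\min_{d\ge0,\ d\ne0}\frac{\mathrm{tr}\,(DRD)^{1/2}}{\sum_jd_jc_j}\in(0,1).
$$
Fix a minimizer and discard the indices with $d_j=0$. This preserves $\lambda$ and does not increase $\Lambda$.

Put $H=(DRD)^{1/2}$ and $h_j=H_{jj}$. The derivative of $\mathrm{tr}\,H$ with respect to $\log d_j$ is $h_j$, so minimality gives $h_j=\lambda c_jd_j$. Set
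$$
m_j=\lambda^2c_j^2=h_j^2/d_j^2,\qquad\Gamma_{jk}=H_{jk}/\sqrt{h_jh_k}.
$$
Rescale the vectors (5) that realize $R$ so that $\|v_j\|=d_j/\sqrt{h_j}$. Then
$$
\mathrm{tr}(\Gamma^{-1}S)=\mathrm{tr}\,H=\sum_jm_jS_{jj},
$$
so the left-hand side of (13) is zero.

The identity $(H^2)_{jj}=d_j^2$ reads $\sum_{k\ne j}\Gamma_{jk}^2h_k=(1/m_j-1)h_j$. Together with $2|y_jy_k|\le y_j^2h_k/h_j+y_k^2h_j/h_k$, it gives
$$
\sum_{j\ne k}\Gamma_{jk}^2|y_jy_k|\le Q:=\sum_j(1/m_j-1)y_j^2.
$$
Moreover $1/\gamma_j=1/c_j^2-1<1/m_j-1$. So if $y\ne0$,
$$
\sum_{j\ne k}(r^*_{jk})^2|y_jy_k|\le\Lambda\sum_jy_j^2/\gamma_j<Q.
$$
By the Cauchy–Schwarz inequality, the right-hand side of (13) would then be positive. Hence $y=0$, and so $\beta=0$. But then the retained vectors satisfy (2) with $R^0=I$, which contradicts $\lambda<1$.

*The case $\Lambda>1$.* Choose $\alpha$ with $1/\Lambda<\alpha<1/\sqrt\Lambda$. Put $\Gamma=(1-\alpha)I+\alpha R^*$ and $m_j=c_j^2$. By Lemma D.1 with $\beta=0$, the left-hand side of (13) is nonnegative for every $S$ whose correlation matrix lies in $\mathcal G(I,\delta)$.

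Choose $y\ne0$ with $\sum_{j\ne k}(r^*_{jk})^2y_jy_k=\Lambda\sum_jy_j^2/\gamma_j$. The right-hand side of (13) is then
$$
(1-\alpha\Lambda)\sum_jy_j^2/\gamma_j<0.
$$
We construct vectors for which equality holds. For numbers $\tau_k\ge0$ to be determined, put
$$
\beta_j=y_j/m_j,\qquad v_j=\sum_k\Gamma_{jk}(y_k\xi_k+\tau_ke_k),\qquad w_j=v_j-\beta_j\xi_j.
$$
Then $\langle w_j,e_j\rangle=\tau_j$, and the condition $\tau_j^2=m_j\|w_j\|^2$ becomes
$$
\tau_j^2=\gamma_j\alpha^2\sum_{k\ne j}(r^*_{jk})^2\tau_k^2+\gamma_j\Big\|\sum_k\Gamma_{jk}y_k\xi_k-\beta_j\xi_j\Big\|^2.
$$
This is a linear system in the $\tau_j^2$. Its matrix is nonnegative and has spectral radius $\alpha^2\Lambda<1$, so the Neumann series gives a nonnegative solution.

The left-hand side of (13) is therefore negative. It remains negative for $S+\epsilon^2I$ with $\epsilon$ small. The corresponding correlation matrix lies in $\mathcal H(R^*,\delta)\setminus\mathcal G(I,\delta)$. ∎

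## Appendix E. The range for thin borders

**Proof of Theorem 4.** Fix a region with nonempty border and drop its index. Put
$$
w=(2\pi)^{-1/2}\sum_{i\in B}\sqrt{\mathrm{Var}\,Y_i(1)},\qquad\mathcal F=\Big\{\sum_{i\in A}\mathbf Y_i:A\subseteq B\Big\}.
$$
We first show that $\mathcal F$ is within Hausdorff distance $O_P(b\sqrt T)$ of the centered ball of radius $w$. For the convex hull this is Gordon's form of the Dvoretzky–Milman theorem, and we include the argument.

Write $\mathcal F=GF$, where $G$ is standard Gaussian and $F=\{\Sigma^{1/2}\mathbf 1_A:A\subseteq B\}$. The function $\psi(z)=\max_{x\in F}\langle z,x\rangle$ is $b$-Lipschitz. At a standard Gaussian vector its mean is $\sum_{i\in B}\mathrm E\,Y_i(1)_+=w$, so its value is $w+O_P(b)$.

Applying Lemma B.1 to $G$ and to $G^\top$ gives
$$
\mathrm P\Big(\max_{x\in F}\|Gx\|\ge w+2b\sqrt T\Big)\le2\,\mathrm P\big(\psi(h)+b\|g\|\ge w+2b\sqrt T\big)\to0,
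$$
$$
\mathrm P\Big(\min_{\|q\|=1}\psi(G^\top q)\le w-2b\sqrt T\Big)\le2\,\mathrm P\big(\psi(h)-b\|g\|\le w-2b\sqrt T\big)\to0.
$$
In both lines, $g\in\mathbb R^T$ and $h\in\mathbb R^N$ are standard Gaussian. The support function of $\mathrm{conv}\,\mathcal F$ is $q\mapsto\psi(G^\top q)$. Hence $\mathrm{conv}\,\mathcal F$ is within $2b\sqrt T$ of the ball with probability tending to one.

A point of $\mathrm{conv}\,\mathcal F$ has the form $\sum_{i\in B}p_i\mathbf Y_i$ with $p_i\in[0,1]$. Keep each voxel independently with probability $p_i$. The mean squared error is at most $\frac14\sum_{i\in B}\|\mathbf Y_i\|^2$, so some subset achieves this bound. Averaging the variance of $\sum_{i\in B}\pm Y_i(1)$ over all signs gives $\sum_{i\in B}\mathrm{Var}\,Y_i(1)\le4b^2$. The rounding error is therefore $O_P(b\sqrt T)$, uniformly in $p$. This proves the claim.

Now divide the sums of region $j$ by $s_j\sqrt T$, and let $\hat u_j$ be the resulting core sum. The Gram matrix of the $\hat u_j$ tends to $R^0$. Since $b_j/s_j\to0$, the attainable sums are within Hausdorff distance $o_P(1)$ of a ball centered at $\hat u_j$ whose radius tends to $\theta_j$.

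If $\theta_j<1$, each attainable sum makes an angle of at most $\arcsin\theta_j+o_P(1)$ with $\hat u_j$. By Lemma A.1, all attainable CA matrices are within $o_P(1)$ of $\mathcal G(R^0,\delta)$.

Conversely, take vectors $x_j,u_j$ that satisfy (2). As in the proof of Lemma A.1, for $T\ge2J$ their span can be embedded isometrically in $\mathbb R^T$ with $u_j=\hat u_j+o_P(1)$. Put
$$
\lambda_j=\langle x_j,u_j\rangle\ \text{ if }\theta_j<1,\qquad\lambda_j=\min(1,\theta_j-1)\ \text{ if }\theta_j>1.
$$
In both cases $\lambda_j>0$ and $\|\lambda_jx_j-u_j\|\le\theta_j$. Each region therefore has an attainable sum equal to $\lambda_jx_j+o_P(1)$. The resulting CA matrix tends to the Gram matrix of the $x_j$. A finite net of $\mathcal G(R^0,\delta)$ completes the proof. ∎
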